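\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\CIMCIC}{\mathrm{CIMCIC}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\Aud}{\mathrm{Aud}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\may}{\rightsquigarrow}

\title{A Note on the Interchangeability of Subcritical Black-Box Cooperative Equilibria of the Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the program game Prisoner's Dilemma, several programs that were designed to cooperate with themselves in equilibrium are known to cooperate with each other. We ask whether equilibrium alone can force this. We consider black-box programs, which learn about their opponent only by running simulations with fresh randomness, possibly involving black-box third parties built from the opponent. Such a program is subcritical if it and the programs it builds each start at most $\lambda<1$ simulations in expectation, as the $\epsilon$-grounded Fair Bot does. We show that the equilibria in which two subcritical programs cooperate with probability one are interchangeable: any program from one of them forms a cooperative equilibrium with any program from another. Without subcriticality, every finite graph is the compatibility graph of a family of black-box equilibria. The proof-based Fair Bots DUPOC and CIMCIC are compatible with every program from a subcritical cooperative equilibrium that is given by finitely many finite decision trees. Finiteness cannot be dropped: one subcritical equilibrium program is incompatible with these bots whatever effective proof system they use.
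\end{abstract}

\section{Introduction}

In a \textit{program game} \citep{Tennenholtz2004}, the players delegate their choices to programs that can inspect one another. Mutual cooperation in the Prisoner's Dilemma then becomes an equilibrium outcome. The simplest such equilibrium uses a program that cooperates only with exact copies of itself. More robust ones search for proofs about the opponent \citep{Barasz2014,Critch2019,Critch2022} or simulate the opponent \citep{Oesterheld2019,Cooper2025}.

With many cooperative equilibria to choose from, the players might choose different ones. \citet{Oesterheld2022} shows that this does no harm among four known programs: the $\epsilon$-grounded Fair Bot ($\eGFB$), $\DUPOC$, $\CIMCIC$, and a PrudentBot with a suitable threshold. \citet{Duclaux2026} give machine-checked outcomes for a library of twelve proof-based and simulation-based programs. \citet{Critch2019} gives a fairness condition that suffices for two bounded proof-based programs to cooperate. \citet{Cooper2025} study a general class of simulation-based programs, and ask which payoffs it can achieve in equilibrium.

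The known compatibility results thus concern particular programs, or programs designed to meet a particular condition. Could compatibility instead be a \emph{consequence of being in equilibrium}? One would not expect so. A simulating program can run its opponent against any number of third parties and defect if it dislikes what it sees. This seems to leave plenty of room for rival standards of conduct, and for secret handshakes in the sense of \citet{Robson1990}.

This note shows that the usual device for making mutual simulation halt removes all of that room. We consider programs that can only draw independent samples from simulations, and call them subcritical if each invocation starts at most $\lambda<1$ further simulations in expectation. Throughout, cooperation means cooperation with probability one.
\begin{itemize}
\item If $(X,Y)$ and $(X',Y')$ are cooperative equilibria of subcritical programs, then so is $(X,Y')$. In fact, all four programs cooperate with exactly the same subcritical programs (Proposition~\ref{prop:main}).
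\item If subcriticality is dropped, black-box equilibrium programs can have any finite compatibility graph (Proposition~\ref{prop:graphs}).
\item $\DUPOC$ and $\CIMCIC$ are compatible with every program from a subcritical cooperative equilibrium that is given by finitely many finite decision trees (Proposition~\ref{prop:lob}). The case of $\eGFB$ is due to \citet{Oesterheld2022}.
\item One program from a subcritical cooperative equilibrium is compatible with no deterministic program that cooperates with a recursively enumerable set of opponents (Proposition~\ref{prop:diagonal}). This rules out all three of the proof-based bots above, with any effective proof system.
\end{itemize}

The reason for the first result is roughly as follows. A subcritical equilibrium program sometimes cooperates blindly. It must also sometimes defect against anyone who might defect against it. Its partner never defects against it, and so can object to neither behavior. All that is left to object to is unprovoked defection, and an induction shows that no program from such an equilibrium can be the first to commit one.

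\section{Defining cooperative equilibrium}

We use the payoffs of \citet{Oesterheld2022}. A player receives $3$ if the opponent plays $C$, and an additional $1$ if she herself plays $D$. Each player submits a probabilistic program, which receives the other program as input. As in that paper, programs may consult an oracle for provability. We write $p(q)\in\{C,D,\bot\}$ for the random result of running $p$ on $q$. Here $\bot$ stands for not halting and is scored as $D$.

We say that $p$ \textit{cooperates with} $q$ if $p(q)=C$ with probability one. A \textit{cooperative equilibrium} is a Nash equilibrium in which each program cooperates with the other. Two programs are \textit{compatible} if they form one. A program $p$ is
\begin{itemize}
\item \textit{firm} if no program has expected payoff greater than $3$ against $p$;
\item \textit{forgiving} if $P(p(q)=C)>0$ for every program $q$.
\end{itemize}
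So $(p,q)$ is a cooperative equilibrium if and only if $p$ and $q$ are firm and cooperate with each other.

\begin{lemma}\label{lem:firm}
(a) If $p$ is firm and cooperates with $q$, then $q$ cooperates with $p$.

(b) Let $\epsilon\le 2/3$. If $P(p(q)=C)\le\epsilon+(1-\epsilon)P(q(p)=C)$ for all $q$, then $p$ is firm.
\end{lemma}

\begin{proof}
Let $x=P(q(p)=C)$. The payoff of $q$ against $p$ is $3P(p(q)=C)+1-x$. In (a) this is $4-x$, so $x=1$. In (b) it is at most $3-(1-x)(2-3\epsilon)\le 3$.
\end{proof}

\section{Defining the programs}

\subsection{Black-box programs}

A black-box program may compute freely, assemble new programs that use the opponent as a subroutine, and run any of these programs against any other. It cannot read the opponent's code. Nor can it time a simulation, interrupt it, or choose its random bits. This resembles the simulation-based programs of \citet{Cooper2025}, except that theirs can choose the random bits.

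Formally, a \textit{routine} of arity $k\ge0$ is a Turing machine without input that can make chance moves, make calls, and return $C$ or $D$. A chance move has finitely many outcomes, each of positive rational probability. A \textit{call} is a pair $(e,f)$ of expressions in the variables $x_0,\dots,x_k$. After a call, the machine is given an answer in $\{C,D\}$. An \textit{expression} is a variable or has the form $N\langle e_1,\dots,e_m\rangle$, where $N$ is a routine of arity $m$ and the $e_j$ are expressions. By the recursion theorem, routines can name themselves and each other.

Given a routine $M$ and any programs $p_1,\dots,p_k$, the program $M\langle p_1,\dots,p_k\rangle$ acts on input $p_0$ by running $M$. To answer a call $(e,f)$, it substitutes $p_i$ for $x_i$ in $e$ and $f$, obtains programs $s$ and $t$, and runs $s(t)$ with fresh randomness. If $s(t)$ does not halt, neither does the caller. A \textit{black-box program} is an expression without variables.

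Examples are CooperateBot ($\CB$) and DefectBot ($\DB$), which return $C$ and $D$ without making a call, and the following program of \citet{Oesterheld2019}. We fix a rational $\epsilon\in(0,2/3]$ and abbreviate the program by $G$.

\medskip
\noindent\parbox{\linewidth}{
\textit{$\epsilon$-grounded Fair Bot ($G=\eGFB$)}:\\
\textbf{Input}: opponent $Z$
\begin{algorithmic}[1]
\STATE With probability $\epsilon$, \textbf{return} $C$
\STATE Otherwise, \textbf{return} $Z(G)$
\end{algorithmic}}
\medskip

For black-box programs $p$ and $q$, a \textit{run} of $p(q)$ is the full record of a halting execution, including a run for each of its calls. Its \textit{size} is its total number of calls, counting nested ones. We write $p(q)\may a$ if some run of $p(q)$ has output $a$. There are countably many runs and each has positive probability. Hence $p(q)\may a$ if and only if $P(p(q)=a)>0$.

\subsection{Subcritical programs}

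A routine is \textit{$\lambda$-bounded} if, however its calls are answered, it halts with probability one and makes at most $\lambda$ calls in expectation. The answers may depend on everything that has happened so far. A set of routines is \textit{closed} if it contains every routine that one of its members can name in a call. A black-box program is \textit{subcritical} if, for some $\lambda<1$, the routines occurring in it belong to a closed set of $\lambda$-bounded routines. For example, $G$ is subcritical with $\lambda=1-\epsilon$. The definition places no bound on the number of calls in any one run.

\begin{lemma}\label{lem:halting}
(a) If $p$ and $q$ are subcritical, then $p(q)$ halts with probability one.

(b) A subcritical program that cooperates with at least one program is forgiving.
\end{lemma}

\begin{proof}
(a) Taking a union, we get one closed set of $\lambda$-bounded routines for both programs. Every program that is executed is built from these routines. Let $h_d$ be the supremum, over pairs of such programs, of the probability that the execution reaches calls nested $d$ deep, with $h_0=1$. An execution makes at most $\lambda$ direct calls in expectation, since a call that fails to halt only prevents further calls. Each call uses fresh randomness. Thus $h_{d+1}\le\lambda h_d$, and the depth is almost surely bounded. A non-halting execution of bounded depth contains an invocation that has all of its calls answered and still runs forever. This has probability zero at each of the countably many positions in the tree of calls.

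(b) With probability at least $1-\lambda$, the program halts without making a call. What it does in this event does not depend on its input. Since it cooperates with some program, it returns $C$.
\end{proof}

We write $\E$ for the set of subcritical programs that are compatible with at least one subcritical program. The definition does not require a member of $\E$ to cooperate with itself.

The following programs will supply examples. A \textit{test} $T$ is any piece of a routine that may make calls and returns an action.

\medskip
\noindent\parbox{\linewidth}{
\textit{Auditor with test $T$ ($\Aud_T$)}:\\
\textbf{Input}: opponent $Z$
\begin{algorithmic}[1]
\STATE Choose one of the next three lines, with probabilities $3/8$, $1/2$ and $1/8$
\STATE \quad\textbf{return} $C$
\STATE \quad\textbf{return} $Z(\Aud_T)$
\STATE \quad\textbf{return} the result of running $T$ on $Z$
\end{algorithmic}}
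\medskip

Every auditor is forgiving, and is firm by Lemma~\ref{lem:firm}(b). Call $T$ \textit{short} if, whatever the answers, it halts with probability one after at most two calls, each of the form $Z(W)$ for a program $W=N\langle\rangle$ that makes no calls and halts with probability one. If $T$ is short, then $\Aud_T$ is subcritical with $\lambda=3/4$.

\subsection{Proof-based programs}

We use the following deterministic programs, in the form given by \citet{Oesterheld2022}. On input $Z$, each returns $C$ if its condition holds and $D$ otherwise.
\begin{itemize}
\item $\DUPOC$ \citep{Barasz2014}: $\PA\vdash Z(\DUPOC)=C$.
\item $\CIMCIC$ \citep{Critch2022}: $\PA\vdash \CIMCIC(Z)=C\implies Z(\CIMCIC)=C$.
\item $\PB_\theta$, a variant of the PrudentBot of \citet{Barasz2014}: $\PA\vdash Z(\PB_\theta)=C$ and $\PA+\mathrm{Con}(\PA)\vdash P(Z(\DB)=D)\ge\theta$.
\end{itemize}
Inside $\PA$, ``$p(q)=C$'' means that $p(q)$ returns $C$ with probability one (see Appendix~\ref{app}). We take $\PA$ to be sound. Then each of these programs cooperates only with programs that cooperate with it, and so is firm. For $L\in\{\DUPOC,\CIMCIC\}$ and every program $q$,
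\begin{equation}\label{eq:fair}
\PA\vdash \Prov(q(L)=C)\implies L(q)=C.
\end{equation}
For $\CIMCIC$, this holds because $\PA$ proves that an implication is provable if its conclusion is. We will also use L\"ob's theorem: if $\PA\vdash\Prov(\varphi)\implies\varphi$, then $\PA\vdash\varphi$.

\section{Compatibility results}

\subsection{Cross-compatibility of the black-box programs}

We use $G$ as a yardstick. Call a black-box program $Z$ \textit{good} if no run of $Z(G)$ has output $D$. By the definition of $G$, every black-box program $Z$ satisfies
\begin{equation}\label{eq:G}
G(Z)\may C,\qquad\text{and}\qquad G(Z)\may D\iff Z\text{ is not good}.
\end{equation}
The program $G$ is itself good, because any run of $G(G)$ with output $D$ would contain a smaller one.

We first show that good programs never return $D$ against each other, and then that equilibrium with a forgiving partner forces a program to be good. Both proofs replace one opponent by another throughout a run, including inside the third parties that were built from it. To keep track of this, say that a relation $R$ \textit{respects construction} if
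\begin{equation}\label{eq:cong}
p_1\mathrel{R}p_1',\ \dots,\ p_k\mathrel{R}p_k'\quad\implies\quad M\langle p_1,\dots,p_k\rangle\mathrel{R}M\langle p_1',\dots,p_k'\rangle
\end{equation}
for every routine $M$ of any arity $k\ge0$. By induction on expressions, substituting related programs into an expression then gives related programs. In particular, every black-box program is related to itself. The relation in the next proof is modeled on the method that \citet{Howe1996} introduced to prove congruence results for functional languages.

\begin{proposition}\label{prop:good-good}
If $Z$ and $Z'$ are good, then no run of $Z(Z')$ has output $D$.
\end{proposition}

\begin{proof}
Let $\sqsubseteq$ be the least relation on black-box programs that respects construction and is closed under the rule
\begin{equation}\label{eq:step}
p\sqsubseteq r\ \text{ and }\ r\text{ is good}\quad\implies\quad p\sqsubseteq G.
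\end{equation}
We claim that if $p\sqsubseteq p'$, $q\sqsubseteq q'$, and $\rho$ is a run of $p(q)$ with output $a$, then $p'(q')\may a$. We prove this for all $p,p',q,q'$ at once. The main induction is on the size of $\rho$, and the secondary induction is on the height of a derivation of $p\sqsubseteq p'$.

First suppose that the derivation ends with \eqref{eq:cong}. Then $p$ and $p'$ run the same routine $M$, with related parameters and related inputs. Consider a direct call $(e,f)$ in $\rho$, with answer $b$. It denotes some $s(t)$ when made by $p(q)$ and some $s'(t')$ when made by $p'(q')$, where $s\sqsubseteq s'$ and $t\sqsubseteq t'$. The run of $s(t)$ inside $\rho$ is smaller than $\rho$, so $s'(t')\may b$ by the main induction hypothesis. Hence in $p'(q')$ the routine $M$ can receive the same chance outcomes and answers as in $\rho$. It then makes the same calls and returns $a$.

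Now suppose that the derivation ends with \eqref{eq:step}. Then $p'=G$, and $p\sqsubseteq r$ has a shorter derivation for some good $r$. If $a=C$ or $q'$ is not good, then $G(q')\may a$ by \eqref{eq:G}. It remains to rule out that $a=D$ and $q'$ is good. In that case, $q\sqsubseteq G$ by \eqref{eq:step}. Apply the secondary induction hypothesis to the same run $\rho$, with $p\sqsubseteq r$ and $q\sqsubseteq G$. It gives $r(G)\may D$, which is impossible because $r$ is good. This proves the claim.

Finally, $Z\sqsubseteq Z$ and $Z'\sqsubseteq Z'$, and so $Z'\sqsubseteq G$ by \eqref{eq:step}. If $Z(Z')\may D$, the claim gives $Z(G)\may D$, contrary to the assumption that $Z$ is good.
\end{proof}

In the next result, $Y$ need not be a black-box program.

\begin{proposition}\label{prop:eq-good}
If a black-box program $Z$ cooperates with a firm and forgiving program $Y$, then $Z$ is good.
\end{proposition}

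\begin{proof}
Let $\prec$ be the least relation between black-box programs and arbitrary programs that respects construction and has $G\prec Y$. We claim that if $p\prec p'$, $q\prec q'$, and $\rho$ is a run of $p(q)$ with output $a$, then
\[
P\big(p'(q')\in\{a,\bot\}\big)>0.
\]
The proof is by induction on the size of $\rho$.

First suppose that $p\prec p'$ is obtained by \eqref{eq:cong}, so that $p$ and $p'$ run the same routine. Assume that an execution of $p'(q')$ has so far had the same chance outcomes and answers as $\rho$. If the next event is a chance move, it agrees with $\rho$ with positive probability. If it is a call, then the programs in it are related to those in the corresponding call of $\rho$. By the induction hypothesis, with positive probability the call either returns the same answer as in $\rho$ or does not halt. There are finitely many such events, and each uses fresh randomness. So with positive probability $p'(q')$ returns $a$ or does not halt.

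Otherwise $p=G$ and $p'=Y$. If $a=C$, the claim holds because $Y$ is forgiving. If $a=D$, then $\rho$ contains a smaller run of $q(G)$ with output $D$. Since $q\prec q'$ and $G\prec Y$, the induction hypothesis shows that $q'$ does not cooperate with $Y$. By Lemma~\ref{lem:firm}(a), $Y$ does not cooperate with $q'$. That is, $P(Y(q')\in\{D,\bot\})>0$. This proves the claim.

Since $Z\prec Z$ and $G\prec Y$, a run of $Z(G)$ with output $D$ would imply that $Z$ does not cooperate with $Y$.
\end{proof}

\begin{proposition}\label{prop:general}
Let $(X,Y)$ and $(X',Y')$ be cooperative equilibria in which $X,X'$ are black-box programs and $Y,Y'$ are forgiving. Then no run of $X(X')$ or $X'(X)$ has output $D$. If both halt with probability one, then $(X,X')$ is a cooperative equilibrium.
\end{proposition}

\begin{proof}
All four programs are firm. By Proposition~\ref{prop:eq-good}, $X$ and $X'$ are good. Now apply Proposition~\ref{prop:good-good}.
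\end{proof}

For subcritical programs, forgiveness and halting are automatic, and we obtain a full description.

\begin{proposition}\label{prop:main}
(a) A subcritical program is in $\E$ if and only if it is firm and good.

(b) Any two members of $\E$ are compatible.

(c) Let $X\in\E$ and let $Z$ be subcritical. Then the following are equivalent: $Z$ is good; $X$ cooperates with $Z$; $Z$ cooperates with $X$.
\end{proposition}

\begin{proof}
Let $X\in\E$, with subcritical partner $Y$. Both are firm, and both are forgiving by Lemma~\ref{lem:halting}(b). So $X$ is good by Proposition~\ref{prop:eq-good}. Next, any two good subcritical programs cooperate with each other, by Proposition~\ref{prop:good-good} and Lemma~\ref{lem:halting}(a). Hence any two firm and good subcritical programs, equal or not, are compatible. This proves (a) and (b).

For (c), we have just seen that $X$ cooperates with $Z$ if $Z$ is good. If $X$ cooperates with $Z$, then $Z$ cooperates with $X$ by Lemma~\ref{lem:firm}(a). If $Z$ cooperates with $X$, then $Z$ is good by Proposition~\ref{prop:eq-good}, since $X$ is firm and forgiving.
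\end{proof}

The only deviations used in this argument are built from the routines of the programs in question and of $G$. They are therefore subcritical. So Proposition~\ref{prop:main} also holds in the game in which only subcritical programs may be submitted, where the scoring of $\bot$ plays no role.

Since $\CB$ is good, part (c) shows that every member of $\E$ cooperates with $\CB$. Proof-based programs differ here. PrudentBot cooperates with itself and exploits $\CB$ after consulting a single third party \citep{Barasz2014}. No number of third parties lets a member of $\E$ do the same.

Part (a) also provides many members of $\E$.

\begin{lemma}\label{lem:auditor}
Let $T$ be a short test that cannot return $D$ when run on $G$. Then $\Aud_T\in\E$.
\end{lemma}

\begin{proof}
The auditor is subcritical and firm. A run of $\Aud_T(G)$ with output $D$ would have to use line 3, and would thus contain a smaller such run. So the auditor is good.
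\end{proof}

\subsection{Incompatibility without subcriticality}

The \textit{compatibility graph} of a family of programs joins two programs if they are compatible. By Proposition~\ref{prop:main}, it is complete for every subset of $\E$. Black-box access alone does not restrict it at all.

\begin{proposition}\label{prop:graphs}
For every finite graph $H$, there are black-box programs $X_i$, one for each vertex, with the following property. If $i$ and $l$ are equal or adjacent, then $(X_i,X_l)$ is a cooperative equilibrium. Otherwise, $(X_i,X_l)$ yields $(D,D)$.
\end{proposition}

\begin{proof}
Label the vertices by integers that are at least $2$. Let $A_0=\DB$ and $B_0=\CB$. On input $Z$, let $A_{a+1}$ return $Z(A_a)$ and let $B_{b+1}$ return $Z(B_b)$. Then
\[
B_0(A_a)=C,\qquad B_{b+1}(A_0)=D,\qquad B_{b+1}(A_{a+1})=A_{a+1}(B_b)=B_b(A_a).
\]
So $B_b(A_a)$ is $C$ if $b\le a$ and $D$ otherwise. Also, $B_b(\CB)=C$ for all $b$, and $A_a(\CB)=C$ for $a\ge1$.

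For each vertex $j$, let $K_j$ be the program that on input $Z$ returns $C$ if $Z(\CB)=D$, and otherwise returns $B_j(Z)$. Then $K_j(\CB)=C$. For $a\ge1$, $K_j(A_a)$ is $C$ if $j\le a$ and $D$ otherwise. The program $X_i$ will identify itself by cooperating with $K_i$ and with no other $K_j$.

\medskip
\noindent\parbox{\linewidth}{
\textit{Handshake program $X_i$}:\\
\textbf{Input}: opponent $Z$
\begin{algorithmic}[1]
\IF{$Z(\CB)=C$}
\STATE admit $Z$ if $Z(A_i)=C$ and $Z(A_{i-1})=D$
\ELSE
\STATE admit $Z$ if $Z(K_j)=C$ for some $j$ equal or adjacent to $i$
\ENDIF
\STATE If $Z$ was not admitted, \textbf{return} $D$
\STATE With probability $1/2$, \textbf{return} $C$; otherwise, \textbf{return} $Z(X_i)$
\end{algorithmic}}
\medskip

Each $X_i$ is firm by Lemma~\ref{lem:firm}(b). It does not admit $\CB$, so $X_i(\CB)=D$. Hence $K_j(X_i)=C$ for all $j$. The program $K_j$ is examined in line 2, and is admitted exactly if $i-1<j\le i$. So $X_i(K_j)$ is surely $C$ if $j=i$, and surely $D$ otherwise.

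The program $X_l$ is examined in line 4. By what we just showed, $X_i$ admits it exactly if $l$ is equal or adjacent to $i$. This condition is symmetric. If it fails, both programs return $D$. If it holds, every invocation of $X_i(X_l)$ or $X_l(X_i)$ reaches line 7, and both programs return $C$ with probability one.
\end{proof}

Two further examples explain our other assumptions. First, the halting condition in Proposition~\ref{prop:general} is needed. Let $T$ sample $Z(\DB)$ until it has seen more $D$s than $C$s, and then return $C$. The output of $\Aud_T(\DB)$ is uniform on $\{C,D\}$. By recurrence of the simple random walk, $T$ halts on $\Aud_T$ with probability one. So the forgiving program $\Aud_T$ is compatible with itself. Against $\eGFB$ with $\epsilon=2/3$, the walk drifts the wrong way, and $\Aud_T$ runs forever with positive probability.

Second, fresh randomness is needed. Suppose that a caller could choose the random bits of a simulation. An auditor could then fix bits on which it takes line 2 itself, and use as its test the output of $Z(\DB)$ on those bits. It passes this test. An implementation of $\eGFB$ that simulates its opponent on those bits fails it.

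\subsection{Compatibility with the proof-based programs}

Call a subcritical program \textit{finite} if it belongs to a finite set $S$ of subcritical programs of the following kind. Each has the form $M\langle\rangle$, where $M$ is given by a finite tree of chance moves and calls, with actions at the leaves. In every call $s(t)$, each of $s$ and $t$ is the opponent or a member of $S$. These references may be circular. For example, $G$ is finite, with $S=\{G\}$.

\begin{proposition}\label{prop:lob}
Every finite $X\in\E$ is compatible with $\DUPOC$ and with $\CIMCIC$.
\end{proposition}

The proof applies L\"ob's theorem to a conjunction, as \citet{Barasz2014} do for two Fair Bots. Here the conjunction must also cover the good third parties against which $X$ might test its opponent.

\begin{proof}
Let $L\in\{\DUPOC,\CIMCIC\}$. Let $S\ni X$ be as in the definition, and put $S^+=S\cup\{L\}$. Write $L^*=G$, and $s^*=s$ for $s\in S$. For $s,t\in S^+$, define
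\[
R(s,t)=\{a: s^*(t^*)\may a\},\qquad \Gamma=\{t\in S^+: t^*\text{ is good}\}.
\]
Then $L\in\Gamma$, and $X\in\Gamma$ by Proposition~\ref{prop:main}(a). The table $R$ has three properties.
\begin{enumerate}
\item[(i)] $C\in R(L,t)$ for all $t$, and $D\in R(L,t)$ for $t\notin\Gamma$. This is \eqref{eq:G}.
\item[(ii)] $D\notin R(t,L)$ for $t\in\Gamma$. This is the definition of goodness.
\item[(iii)] Let $s\in S$ have opponent $t\in S^+$. If a path through the tree of $s$ gives each call $s'(t')$ an answer in $R(s',t')$, then the action at its leaf is in $R(s,t)$. Indeed, such a path extends to a run of $s(t^*)$.
\end{enumerate}
We write $R$ and $\Gamma$ into $\PA$ as explicit finite lists. Properties (i)--(iii) are then finite checks, so $\PA$ proves them. It does not have to prove that the lists match their definitions.

Let $\varphi$ be the conjunction of the sentences $t(L)=C$ over $t\in\Gamma$. We reason in $\PA$ and assume $\Prov(\varphi)$. By \eqref{eq:fair}, $L(t)=C$ for all $t\in\Gamma$. This includes the conjunct $L(L)=C$. By (i), it also shows that the output of $L(t)$ lies in $R(L,t)$ for all $t\in S^+$.

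Now consider runs of $s(t)$ for $s,t\in S^+$, treating each call of the form $L(t')$ as a single step. By (iii) and induction on size, every such run has its output in $R(s,t)$. By (ii), no run of $t(L)$ with $t\in\Gamma\cap S$ has output $D$. Moreover, $t(L)$ halts with probability one; Appendix~\ref{app} proves this in $\PA$. Thus $\varphi$ holds.

We have shown that
\[
\PA\vdash\Prov(\varphi)\implies\varphi.
\]
L\"ob's theorem gives $\PA\vdash\varphi$, and in particular $\PA\vdash X(L)=C$. By soundness and \eqref{eq:fair}, $X$ and $L$ cooperate with each other. Both are firm.
\end{proof}

PrudentBot cannot be added to this result. Let $T$ return $Z(\CB)$. Then $\Aud_T$ is finite, and it is in $\E$ by Lemma~\ref{lem:auditor}. For $\theta>0$, $\PB_\theta$ defects against $\CB$, so $\Aud_T$ does not cooperate with $\PB_\theta$.

One might hope to handle each remaining member of $\E$ by moving to a strong enough proof system. This is impossible, even if the proof-based program is tailored to its opponent.

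\begin{proposition}\label{prop:diagonal}
There is a program $X^\dagger\in\E$ that is not compatible with any deterministic program $U$ for which $\{q:U(q)=C\}$ is recursively enumerable. In particular, $\DUPOC$, $\CIMCIC$ and $\PB_\theta$ all defect against $X^\dagger$.
\end{proposition}

\begin{proof}
We use the standard pair of recursively inseparable sets \citep[cf.][]{Kleene1950}. Let $\phi_0,\phi_1,\dots$ be the standard enumeration of the partial computable functions. For $n\ge0$ and $i\in\{0,1\}$, let $W_{n,i}$ be the following program, which makes no calls. It draws $m\ge1$ with probability $2^{-m}$. It returns $D$ if the computation of $\phi_n(n)$ halts within $m$ steps with output $i$, and returns $C$ otherwise. Thus $W_{n,i}$ can return $D$ if and only if $\phi_n(n)=i$.

Let $T$ be the test that draws $n\ge0$ with probability $2^{-n-1}$, calls $Z(W_{n,0})$ and $Z(W_{n,1})$, and returns $D$ exactly if both answers are $D$. This test is short. For every $n$, at least one of $W_{n,0}$ and $W_{n,1}$ is good. So $T$ cannot return $D$ on $G$, by \eqref{eq:G}. By Lemma~\ref{lem:auditor}, $X^\dagger=\Aud_T$ is in $\E$.

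Suppose that $U$ is as in the statement and is compatible with $X^\dagger$. Every $n$ is drawn with positive probability, and $U$ is deterministic. So for every $n$ there is an $i$ with $U(W_{n,i})=C$. Let $f(n)$ be the first such $i$ found by enumerating $\{q:U(q)=C\}$. Then $f$ is total and computable. Since $U$ is firm, Lemma~\ref{lem:firm}(a) shows that $W_{n,f(n)}$ cooperates with $U$. Hence there is no $n$ with $\phi_n(n)=f(n)$. This is false when $n$ is an index of $f$.

The three proof-based programs are deterministic and cooperate with recursively enumerable sets of opponents. They are also firm. If one of them cooperated with $X^\dagger$, Lemma~\ref{lem:firm}(a) would make the pair a cooperative equilibrium.
\end{proof}

\section{Conclusion}

The following theorem collects our results.

\begin{theorem}
Let $\E$ be the set of subcritical black-box programs that form a cooperative equilibrium with some subcritical black-box program.
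\begin{enumerate}
\item For all $x,y\in\E$, $(x,y)$ is a Nash equilibrium and yields $(C,C)$ with probability one. All members of $\E$ cooperate with the same subcritical programs.
\item If each of $x$ and $y$ is $\DUPOC$, $\CIMCIC$ or a finite member of $\E$, then $(x,y)$ is a Nash equilibrium and yields $(C,C)$ with probability one.
\item The first statement fails without subcriticality, and the second fails without finiteness.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is Proposition~\ref{prop:main}, and the third follows from Propositions~\ref{prop:graphs} and~\ref{prop:diagonal}. Given Proposition~\ref{prop:lob}, the only case left in the second is that $x$ and $y$ are both proof-based. This case is known \citep{Barasz2014,Critch2022}. It follows from \eqref{eq:fair} by applying L\"ob's theorem to the conjunction of $x(y)=C$ and $y(x)=C$.
\end{proof}

Players who restrict themselves to subcritical programs therefore need not agree on which cooperative equilibrium to play. They may use different grounding probabilities, third parties and decision rules. As long as each player's program cooperates in equilibrium with some subcritical partner, the two programs cooperate in equilibrium with each other. Our arguments depend on cooperation being exact, since they track only which outputs are possible. They give no bound for equilibria that defect with small positive probability.

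\begin{thebibliography}{99}

\bibitem[Barasz et~al.(2014)]{Barasz2014}
M. Barasz, P. Christiano, B. Fallenstein, M. Herreshoff, P. LaVictoire and E. Yudkowsky (2014). Robust cooperation in the Prisoner's Dilemma: Program equilibrium via provability logic. arXiv:1401.5577.

\bibitem[Cooper et~al.(2025)]{Cooper2025}
E. Cooper, C. Oesterheld and V. Conitzer (2025). Characterising simulation-based program equilibria. \textit{Proceedings of AAAI}. arXiv:2412.14570.

\bibitem[Critch(2019)]{Critch2019}
A. Critch (2019). A parametric, resource-bounded generalization of L\"ob's theorem, and a robust cooperation criterion for open-source game theory. \textit{Journal of Symbolic Logic} 84(4).

\bibitem[Critch et~al.(2022)]{Critch2022}
A. Critch, M. Dennis and S. Russell (2022). Cooperative and uncooperative institution designs: Surprises and problems in open-source game theory. arXiv:2208.07006.

\bibitem[Duclaux et~al.(2026)]{Duclaux2026}
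C. Duclaux, R. Formenti, P. Cobben, T. J. Zhang, B. Sch\"olkopf and Z. Jin (2026). Formalization, transparency, and collusion in open-source game theory. arXiv:2611.33193.

\bibitem[Howe(1996)]{Howe1996}
D. J. Howe (1996). Proving congruence of bisimulation in functional programming languages. \textit{Information and Computation} 124(2), 103--112.

\bibitem[Kleene(1950)]{Kleene1950}
S. C. Kleene (1950). A symmetric form of G\"odel's theorem. \textit{Indagationes Mathematicae} 12, 244--246.

\bibitem[Oesterheld(2019)]{Oesterheld2019}
C. Oesterheld (2019). Robust program equilibrium. \textit{Theory and Decision} 86(1), 143--159.

\bibitem[Oesterheld(2022)]{Oesterheld2022}
C. Oesterheld (2022). A note on the compatibility of different robust program equilibria of the Prisoner's Dilemma. arXiv:2211.05057.

\bibitem[Robson(1990)]{Robson1990}
A. J. Robson (1990). Efficiency in evolutionary games: Darwin, Nash and the secret handshake. \textit{Journal of Theoretical Biology} 144(3), 379--396.

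\bibitem[Tennenholtz(2004)]{Tennenholtz2004}
M. Tennenholtz (2004). Program equilibrium. \textit{Games and Economic Behavior} 49(2), 363--373.

\end{thebibliography}

\appendix

\section{Halting with probability one in PA}\label{app}

Let $S$, $L$ and $S^+$ be as in the proof of Proposition~\ref{prop:lob}. We regard $L(t)$ as having a single run, with no calls and probability one. Its output is $C$ if and only if the provability sentence in the definition of $L$ holds. Runs of $s(t)$ for $s,t\in S^+$ are then finite objects with rational probabilities, and they can be defined in arithmetic. The sentence ``$s(t)=C$'' says that for every $k$, some finite set of runs with output $C$ has total probability at least $1-2^{-k}$. Halting with probability one is expressed in the same way, without the condition on the output.

For each node $v$ in the tree of a member of $S$, define a rational number $m(v)$. It is $0$ at a leaf, the weighted average over the children at a chance move, and $1$ plus the maximum over the two children at a call. At the root, it is the largest expected number of calls that any way of answering can produce. Since $S$ is a finite set of subcritical programs, these root values are bounded by some rational $\lambda\in(0,1)$.

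The depth of a run is $0$ if it has no calls. Otherwise it is $1$ plus the largest depth of the run of a direct call. Since the trees are finite, $s(t)$ has finitely many runs of depth less than $d$. Let $r_d(s,t)$ be their total probability. We show in $\PA$, by induction on $d$, that
\[
1-r_d(s,t)\le\lambda^d\qquad\text{for all }s,t\in S^+.
\]
This is immediate if $d=0$ or $s=L$. For the step from $d$ to $d+1$, fix $s\in S$ and $t\in S^+$. For a node $v$ in the tree of $s$, let $1-g(v)$ be the probability of getting from $v$ to a leaf with every call answered by a run of depth less than $d$. Then $g$ is $0$ at a leaf and is the weighted average over the children at a chance move. At a call, the induction hypothesis bounds $g$ by $\lambda^d$ plus the maximum of $g$ over the two children. Working up the fixed tree gives $g(v)\le m(v)\lambda^d$. At the root, this yields $1-r_{d+1}(s,t)\le\lambda^{d+1}$.

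The argument uses only induction and finite sums of rationals. Hence $\PA$ proves that $s(t)$ halts with probability one, whatever the outputs of $L$ are.

\end{document}
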